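# Identification of Causal Direction under Infinitely Many Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear non-Gaussian model with $m$ latent confounders, Chen et al. identify the causal direction between two observed variables from cumulants of order $2m+3$. The lowest order known for generic parameters is about $m+\sqrt{2m}$. We show that for light-tailed data the dependence on $m$ can be removed. The causal direction is determined by the complex zeros of the joint moment generating function, even when there are infinitely many confounders. For sub-Gaussian data with a fixed faithfulness margin, whose two observed noises have fourth cumulants of size at least $\tau$, cumulants of order $O(1/\tau)$ and $e^{O(1/\tau)}$ samples suffice for every $m\le\infty$. Both bounds are optimal, already for one confounder. The tail condition is sharp in its exponent: identifiability holds for tails $e^{-c|x|^\theta}$ with $\theta>1$, whereas for $\theta=1$ all three causal structures can generate the same distribution.

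## 1 Introduction

Latent confounders are a basic obstacle to causal discovery, and their number is rarely known. In the latent-variable linear non-Gaussian acyclic model (LvLiNGAM) [2], the causal order is identifiable when there are finitely many confounders [3]. This rests on the uniqueness theorem for finite linear structures [4]. Without quantitative assumptions, however, the direction is not statistically decidable [5].

Higher-order cumulants give explicit criteria. Chen et al. [6] treat one confounder. For $m$ confounders, the main theorem of Chen et al. [1] compares the ranks of two matrices of cumulants of order $2m+3$. It needs the noise cumulants of that order to be nonzero; for symmetric noises both matrices vanish. Schkoda, Robeva and Drton [7] stack several orders and, for generic parameters, need only orders up to
$$m+2+\big\lceil(\sqrt{8m+17}-3)/2\big\rceil .$$
This is the lowest order we know of, and it is the one used in the recent method of Cai and Hara [8]. None of these criteria applies when $m=\infty$. Growth with $m$ may even seem unavoidable, since $K$ mixing directions together with the noise of the effect can reproduce any cumulants up to order $K$ algebraically [9, Corollary 2.6].

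As noted in [9], such an algebraic representation need not come from probability distributions. We exploit this through the zeros of moment generating functions. The closest earlier use of this tool that we know is by Gassiat, Le Corff and Lehéricy [10]. They solve deconvolution problems under the hypothesis that the transform of the signal does not vanish identically when one argument is fixed. They verify the hypothesis for finite linear mixtures and also express it through conditional expectations. Our criterion applies one half of that hypothesis to the observed pair.

Our contributions are the following.

1. We identify the causal direction under infinitely many confounders, with no genericity assumption (Theorem 4.3).
2. We bound the required cumulant order and sample size independently of $m$ (Theorems 4.4 and 4.6).
3. We show that these results fail for exponential tails (Theorem 5.1), and that the bounds have the optimal dependence on non-Gaussianity (Theorem 5.2).

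For finite $m$, we also remove all moment assumptions from the rank theorem of [1] (Proposition 4.2). All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Latent-Variable Linear Non-Gaussian Acyclic Model

Let $m\in\{0,1,\dots,\infty\}$. In terms of total effects, the model is
$$X=E_x+\gamma_{xy}E_y+\sum_{i=1}^m\alpha_iL_i,\qquad Y=\gamma_{yx}E_x+E_y+\sum_{i=1}^m\beta_iL_i, \tag{1}$$
where $\gamma_{xy}\gamma_{yx}=0$ and, as in [1], $\alpha_i\beta_i\ne0$. The *causal structure* is $X\to Y$ if $\gamma_{yx}\neq0$, $Y\to X$ if $\gamma_{xy}\ne0$, and "no edge" otherwise.

The *sources* $E_x,E_y,L_1,L_2,\dots$ are independent, and $E_x,E_y$ are non-Gaussian. Constants count as Gaussian. The confounders may be Gaussian and may have collinear effects. Except in Proposition 4.2, the sources are centered with finite variance, and the series converge in $L^2$.

We list the sources as $S_1,S_2,\dots$ and write $(X,Y)=\sum_j(a_j,b_j)S_j$. We call $(a_j,b_j)$ the *loading* of $S_j$.

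The model has **light tails** if $\mathbb E\exp(c(|X|+|Y|)^\theta)<\infty$ for some $c>0$ and $\theta>1$.

It has **margin** $\delta\in(0,\frac12]$ if $|b_j|\ge\delta|a_j|$ for all $j$ when $X\to Y$, and $|a_j|\ge\delta|b_j|$ for all $j$ when $Y\to X$. Nothing is required when there is no edge. This is a quantitative form of faithfulness, and every model with $m<\infty$ has some margin.

### 2.2 Cumulants and Generating Functions

We write $\mathcal C_d(S)$ for the $d$-th cumulant of $S$. The joint cumulants up to order $K$ and the joint moments up to order $K$ determine each other. For complex arguments, put
$$M(z,w)=\mathbb Ee^{zX+wY},\qquad M_S(\zeta)=\mathbb Ee^{\zeta S},\qquad M_j=M_{S_j}.$$

We use two classical results (see [11]).

- **Hadamard.** An entire function of finite order without zeros is the exponential of a polynomial.
- **Marcinkiewicz.** A characteristic function that equals the exponential of a polynomial near $0$ is Gaussian.

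If $\mathbb Ee^{c|S|^\theta}<\infty$ with $\theta>1$, then $M_S$ is entire of order at most $\theta/(\theta-1)$, by Young's inequality. Hence *$M_S$ has a complex zero unless $S$ is Gaussian*.

## 3 Intuition: Zeros Contain Information of Causal Asymmetry

Suppose that $E_x=\pm1$ with equal probability, so that $M_{E_x}(z)=\cosh z$ vanishes at $z_0=i\pi/2$. Without confounders,
$$M(z,w)=\cosh(z+\gamma_{yx}w)\,M_{E_y}(\gamma_{xy}z+w).$$
If $X$ is not a cause of $Y$, then $M$ vanishes on the whole line $\{z=z_0\}$. If $X\to Y$, this line is tilted to $\{z+\gamma_{yx}w=z_0\}$, and $M$ vanishes on no line of the form $\{z=\text{const}\}$.

Each confounder multiplies $M$ by $M_{L_i}(\alpha_iz+\beta_iw)$. This factor cannot remove a line of zeros, and the lines it adds are tilted because $\beta_i\ne0$. The asymmetry therefore survives, and the confounders need not be counted.

For a uniform statement, we must rule out that many tilted lines together imitate an untilted one. We bound the effect of each source by its own cumulant generating function. These bounds add up to a quantity that depends only on the tails of $X$ and $Y$.

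## 4 Proposed Method

We first define the matrix that the method uses. We then treat finitely and infinitely many confounders, and finally give a learning algorithm.

### 4.1 Moment Matrix

**Definition 4.1.** For $R>0$ and an integer $K$, let $A^{(K)}_{(X,Y)}$ be the matrix whose entry in row $b$ and column $a$, for $0\le a,b\le K$, is
$$\frac{R^{a+b}}{a!\,b!}\,\mathbb E[X^aY^b]\quad\text{if }a+b\le K,\qquad 0\quad\text{otherwise}.$$
Its *score* is
$$D^{(K)}_{(X,Y)}=\min_{\omega\in\mathbb C,\ |\omega|\le1}\big\|A^{(K)}_{(X,Y)}(1,\omega,\dots,\omega^K)^{\mathsf T}\big\|_2 .$$

The score is a function of the joint cumulants up to order $K$. It measures how close the matrix is to having a geometric progression in its kernel. Note that $A^{(K)}_{(Y,X)}$ is the transpose of $A^{(K)}_{(X,Y)}$.

### 4.2 Causal Discovery with Finitely Many Latent Variables

For finite $m$ no tail condition is needed. Let $\Omega\subset\mathbb R^2$ be an open disc about $0$ on which $\mathbb Ee^{i(sX+tY)}\neq0$. Let $\psi(s,t)$ be the continuous logarithm of this function with $\psi(0,0)=0$. For $h\in C_c^\infty(\Omega)$, define the smoothed cumulants $\mathcal C^h_{a,b}=\int\psi\,\partial_s^a\partial_t^bh$ and the matrices
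$$CM^{h}_{(X,Y)}=\big(\mathcal C^h_{2k-1-i-l,\ i+l}\big)_{0\le i,l<k},\qquad CM^{h}_{(Y,X)}=\big(\mathcal C^h_{i+l,\ 2k-1-i-l}\big)_{0\le i,l<k}.$$

**Proposition 4.2.** Assume that $X$ and $Y$ follow (1) with $m<\infty$, non-Gaussian sources and pairwise non-proportional loadings. Let $k\ge m+2$. For every $h$ outside a finite union of proper linear subspaces:

1. $X\to Y$ if and only if $\operatorname{rank}CM^h_{(X,Y)}<\operatorname{rank}CM^h_{(Y,X)}$;
2. there is no edge if and only if both ranks equal $m+1$.

Proposition 4.2 is the rank theorem of [1] without any assumption on moments or cumulants. It is a modest step, based on the known device of differentiating $\psi$ away from the origin [12], and its matrices still grow with $m$. Our main results remove this growth.

### 4.3 Causal Discovery with Infinitely Many Latent Variables

**Theorem 4.3.** Assume that $X$ and $Y$ follow (1) with $m\le\infty$ and light tails.

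1. $X$ is not a cause of $Y$ if and only if there is $z\in\mathbb C$ with $\mathbb E[e^{zX}\mid Y]=0$ almost surely.
2. For real $(a,b)\neq0$, some non-Gaussian source has loading proportional to $(a,b)$ if and only if $M$ vanishes on a complex line $\{az+bw=\zeta\}$.

Theorem 4.3 shows that the distribution of $(X,Y)$ determines the causal structure. If all sources are non-Gaussian with pairwise non-proportional loadings, it also determines $m$, finite or not. The next theorem shows that a fixed number of cumulants is enough.

**Theorem 4.4.** Assume that $X$ and $Y$ follow (1) with $m\le\infty$, light tails and margin $\delta$. Let $R>0$ and $H\ge1$ satisfy
$$M_{E_x}\text{ and }M_{E_y}\text{ each have a zero in }\{|\zeta|\le R\},\qquad \mathbb Ee^{8R|X|},\ \mathbb Ee^{8R|Y|}\le e^H. \tag{2}$$
Put
$$K=\lceil24H\log_2(2/\delta)\rceil,\qquad \Delta=(\delta/2)^{20H}.$$
Then $D^{(K)}_{(X,Y)}\ge7\Delta/8$ if $X\to Y$, and $D^{(K)}_{(X,Y)}\le\Delta/8$ otherwise.

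Neither $K$ nor $\Delta$ involves $m$, the separation between the confounders' loadings, or the confounders' cumulants. Condition (2) follows from a lower bound on one cumulant of each observed noise. This link between zeros and cumulants is familiar from quantitative forms of Marcinkiewicz's theorem [13].

**Corollary 4.5.** Assume margin $\delta$ and $|\mathcal C_d(E_x)|,|\mathcal C_d(E_y)|\ge\tau$, where $d\ge3$ and $0<\tau\le1$.

1. If $\mathbb E\exp(c(|X|+|Y|)^\theta)\le C$ with $\theta>1$, then (2) holds with $R,H$ depending only on $c,C,\theta,d,\tau$.
2. If $\mathbb Ee^{tX},\mathbb Ee^{tY}\le e^{t^2/2}$ for all real $t$, then (2) holds with $R=(2\,d!/\tau)^{1/(d-2)}$ and $H=32R^2+1$. Within this class, the causal structure is therefore determined by the cumulants up to order
$$O_d\big(\tau^{-2/(d-2)}\log(2/\delta)\big).$$

### 4.4 Learning Algorithm

The gap in Theorem 4.4 allows us to replace moments by sample moments.

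> **Algorithm 1.** Input: i.i.d. data of $(X,Y)$, parameters $R,H,\delta$, and an error level $\eta\in(0,1)$.
>
> 1. Take $K$ and $\Delta$ from Theorem 4.4.
> 2. Split the data into $J=\lceil8\log(1/\eta)\rceil$ batches of size $n=\lceil(2/\delta)^{48H}\rceil$.
> 3. In each batch, compute the two scores from the sample moments.
> 4. Infer $X\to Y$ if the score of $(X,Y)$ exceeds $\Delta/2$ in more than half of the batches. Otherwise, infer $Y\to X$ if the score of $(Y,X)$ does. Otherwise, infer no edge.

**Theorem 4.6.** Under the assumptions of Theorem 4.4, Algorithm 1 returns the true causal structure with probability at least $1-\eta$.

The sample size $nJ$ is the same for every $m$. In a larger graph, all other variables can therefore be treated as latent at no cost.

**Corollary 4.7.** Consider a linear acyclic model with $p$ observed variables and countably many independent centered sources. Assume that each observed variable has light tails and, with its own noise, satisfies (2). Assume that the loadings on $(X,Y)$ satisfy $|b_j|\ge\delta|a_j|$ whenever $X$ is an observed ancestor of an observed variable $Y$. Then $n\lceil8\log(p^2/\eta)\rceil$ samples recover all ancestral relations among the observed variables with probability at least $1-\eta$.

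## 5 Lower Bounds

### 5.1 Necessity of the Tail Condition

**Theorem 5.1.** There are three models (1), with structures $X\to Y$, $Y\to X$ and no edge, that generate the same distribution of $(X,Y)$. Each has $m=\infty$, margin $\frac12$, only non-Gaussian sources, $\mathcal C_4(E_x)=\mathcal C_4(E_y)>0$, and $\mathbb Ee^{c(|X|+|Y|)}<\infty$ for some $c>0$.

Moreover, for every $K$ and $\eta>0$, one can delete all but finitely many confounders so that the three models have equal cumulants up to order $K$ and pairwise total variation distance at most $\eta$.

Thus Theorem 4.3 fails at $\theta=1$. Deleting confounders preserves the margin, the observed noises and the tail bound. So under exponential tails, no bound on the order or on the sample size can be uniform in $m$, even over finite $m$.

### 5.2 Optimal Order and Sample Size

Let $\mathcal P_m(d,\tau,\delta)$ be the class of models with at most $m$ confounders that satisfy the assumptions of Corollary 4.5(2). Let $K^*$ be the least $K$ such that the cumulants up to order $K$ determine the causal structure within this class. Let $N^*$ be the least sample size at which some rule has error probability at most $1/3$ throughout the class.

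**Theorem 5.2.** For each $d\ge3$ there are $c,C,\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$ and $T=\tau^{-2/(d-2)}$.

1. For every $\delta\le\frac12$ and every $m\le\infty$ with $2m+2\ge d$,
$$cT\le K^*\le CT\log(2/\delta),\qquad cT\le\log N^*\le CT\log(2/\delta).$$
2. For every $m\ge CT$,
$$\liminf_{\delta\to0}\frac{\log N^*}{\log(1/\delta)}\ge cT.$$

For $d=4$ and a fixed margin, Theorem 5.2 gives $K^*=\Theta(1/\tau)$ and $N^*=e^{\Theta(1/\tau)}$ uniformly over $1\le m\le\infty$. On this scale, one confounder is as hard as infinitely many. Part 2 shows that the factor $\log(2/\delta)$ in the sample bound is also needed as $\delta\to0$.

## 6 Conclusion

For light-tailed data, the cost of identifying the causal direction is bounded in terms of the tails, the margin and the non-Gaussianity of the two observed noises, whatever the number of confounders. For exponential tails no such bound exists.

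These results are theoretical, and we report no experiments. Algorithm 1 needs the class parameters as input. Its constants are large, so its order is below that of [7] only for large $m$. The exact rate when $\tau$ and $\delta$ tend to zero together remains open.

## Appendix A: Proofs for Section 4

### A.1 Proof of Proposition 4.2

On $\Omega$ we have $\psi=\sum_j\psi_j(a_js+b_jt)$, where $\psi_j$ is the logarithm of the characteristic function of $S_j$. For $a+b=2k-1$, in the sense of distributions,
$$\partial_s^a\partial_t^b\psi=\sum_ja_j^ab_j^b\,T_j,\qquad T_j=\psi_j^{(2k-1)}(a_js+b_jt).$$
If $T_j=0$, then $\psi_j$ is a polynomial near $0$, which contradicts Marcinkiewicz's theorem. Take $h$ outside the kernels of the $T_j$. With $y_j=(a_j^{k-1-i}b_j^i)_{0\le i<k}$,
$$CM^h_{(X,Y)}=-\sum_ja_jT_j(h)\,y_jy_j^{\mathsf T},\qquad CM^h_{(Y,X)}=-\sum_jb_jT_j(h)\,y_jy_j^{\mathsf T}.$$
The $m+2\le k$ vectors $y_j$ are linearly independent, by Vandermonde's determinant. So the two ranks are $\#\{j:a_j\ne0\}$ and $\#\{j:b_j\neq0\}$, and both claims follow from (1). ∎

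### A.2 Proof of Theorem 4.3

Every subsum of $\sum_j(a_j,b_j)S_j$ is a conditional expectation of $(X,Y)$, so it inherits the tail bound by Jensen's inequality. In particular, each $M_j$ is entire of finite order.

Let $Z_n$ be the subsum over $j>n$, and let $M_{>n}$ be its moment generating function. For $|z|,|w|\le r$,
$$|M_{>n}(z,w)-1|\le r\,\mathbb E\big[\|Z_n\|_1e^{r\|Z_n\|_1}\big].$$
This tends to $0$ by the Cauchy–Schwarz inequality, since $Z_n\to0$ in $L^2$. Hence
$$M(z,w)=M_{>n}(z,w)\prod_{j\le n}M_j(a_jz+b_jw),\qquad M_{>n}\to1\text{ uniformly on compact sets}. \tag{3}$$

*Part 2.* If $S_j$ is non-Gaussian, then $M_j$ has a zero $\zeta$, and $M$ vanishes on $\{a_jz+b_jw=\zeta\}$ by (3).

Conversely, suppose that every source with loading proportional to $(a,b)$ is Gaussian, and let $\ell=\{az+bw=\zeta\}$. The factors of those sources have no zeros. For every other source, $a_jz+b_jw$ is a nonconstant affine function on $\ell$, so its factor has only isolated zeros on $\ell$. Fix a closed disc in $\ell$, and choose $n$ such that $M_{>n}$ has no zero on it. By (3), $M$ has finitely many zeros on this disc. So $M$ does not vanish on $\ell$.

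*Part 1.* Take $(a,b)=(1,0)$. Only $E_x$ can have a loading proportional to $(1,0)$, and it does exactly when $\gamma_{yx}=0$. So $X$ is not a cause of $Y$ if and only if $M(z,\cdot)\equiv0$ for some $z$. Finally,
$$M(z,it)=\mathbb E\big[e^{itY}\,\mathbb E[e^{zX}\mid Y]\big].$$
By uniqueness of Fourier transforms, $M(z,\cdot)\equiv0$ if and only if $\mathbb E[e^{zX}\mid Y]=0$ almost surely. ∎

### A.3 Proof of Theorem 4.4

**Lemma A.1.** Assume light tails, the moment bounds in (2), and $|b_j|\ge\delta|a_j|$ for all $j$. Then for every $|z|\le R$,
$$\frac1{2\pi}\int_0^{2\pi}\log|M(z,Re^{i\phi})|\,d\phi\ge\log\Delta .$$

*Proof.* On the real line, $\Lambda_j=\log M_j$ is convex, and it is nonnegative because $S_j$ is centered. Put
$$r_j=R\max(|a_j|,|b_j|),\qquad B_j=\Lambda_j(5r_j)+\Lambda_j(-5r_j).$$
The subharmonic function $u=\log|M_j|$ satisfies $u(0)=0$, and $u(\zeta)\le\Lambda_j(\operatorname{Re}\zeta)\le B_j$ for $|\zeta|\le5r_j$.

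Let $I(\rho)$ be the mean of $u$ over the circle with center $a_jz$ and radius $\rho$. Since $|a_jz|\le r_j$, we have $I(4r_j)\le B_j$.

On the disc of radius $2r_j$ about $a_jz$, the function $B_j-u$ is nonnegative and superharmonic. The origin lies within half the radius of the center, so the Poisson kernel at the origin is at least $1/3$. Thus
$$B_j=B_j-u(0)\ge\tfrac13\big(B_j-I(2r_j)\big),$$
that is, $I(2r_j)\ge-2B_j$.

By Jensen's formula, $I$ is nondecreasing and convex in $\log\rho$. Since $R|b_j|\ge\delta r_j$,
$$I(R|b_j|)\ge I(\delta r_j)\ge I(2r_j)-\log_2(2/\delta)\big(I(4r_j)-I(2r_j)\big)\ge-5B_j\log_2(2/\delta).$$
The left side is the mean of $\log|M_j(a_jz+b_jw)|$ over $|w|=R$.

By (3) and $\Lambda_j\ge0$,
$$\sum_jB_j\le\sum_\pm\big(\log\mathbb Ee^{\pm5RX}+\log\mathbb Ee^{\pm5RY}\big)\le4\cdot\tfrac58H .$$
Sum the circle means over $j\le n$ and let $n\to\infty$ in (3). The mean of $\log|M|$ is at least $-\frac{25}2H\log_2(2/\delta)\ge-20H\log(2/\delta)$. ∎

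Now let $M^{[K]}$ be the Taylor polynomial of $M$ of total degree $K$, and let $W=R(|X|+|Y|)$. By Cauchy–Schwarz, $\mathbb Ee^{4W}\le e^H$. For $|z|,|w|\le R$,
$$|M-M^{[K]}|\le\mathbb E\sum_{k>K}\frac{W^k}{k!}\le2^{-K}\,\mathbb Ee^{2W}\le\Delta\,4^{-4H}e^{H/2}\le\frac\Delta8. \tag{4}$$
By Parseval's identity,
$$\big\|A^{(K)}_{(X,Y)}(1,\omega,\dots,\omega^K)^{\mathsf T}\big\|_2^2=\frac1{2\pi}\int_0^{2\pi}|M^{[K]}(R\omega,Re^{i\phi})|^2\,d\phi. \tag{5}$$

Suppose $X\to Y$. The quadratic mean dominates the geometric mean, so by Lemma A.1 the quadratic mean of $|M(R\omega,\cdot)|$ on $|w|=R$ is at least $\Delta$ for every $|\omega|\le1$. By (4) and (5), the score is at least $7\Delta/8$.

Otherwise $E_x$ has loading $(1,0)$. Choose $|\omega|\le1$ with $M_{E_x}(R\omega)=0$. Then $M(R\omega,\cdot)\equiv0$, and by (4) and (5) the score is at most $\Delta/8$. ∎

### A.4 Proof of Corollary 4.5

The noises $E_x=\mathbb E[X\mid E_x]$ and $E_y=\mathbb E[Y\mid E_y]$ inherit the tail bounds of $X$ and $Y$.

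*Part 1.* Suppose that no common $R$ exists. Then there are variables $\xi_n$ with $\mathbb Ee^{c|\xi_n|^\theta}\le C$, $|\mathcal C_d(\xi_n)|\ge\tau$, and $M_{\xi_n}\ne0$ on $\{|\zeta|\le n\}$. A subsequence converges in law to some $\xi$ with the same tail bound. By uniform integrability, $M_{\xi_n}\to M_\xi$ locally uniformly along this subsequence. So $|\mathcal C_d(\xi)|\ge\tau$, and $M_\xi$ has no zero by Hurwitz's theorem. This contradicts Section 2.2. Once $R$ is fixed, the tail bound gives $H$.

*Part 2.* Suppose that $M_{E_x}$ has no zero in $\{|\zeta|\le R\}$. Then $g=\log M_{E_x}$ is analytic there, with $g(0)=0$ and $\operatorname{Re}g\le R^2/2$. Carathéodory's inequality bounds the $d$-th Taylor coefficient of $g$ by $2R^{-d}\max\operatorname{Re}g$. Hence $\tau\le d!\,R^{2-d}=\tau/2$, a contradiction. Also $\mathbb Ee^{8R|X|}\le2e^{32R^2}\le e^H$. The same arguments apply to $E_y$ and $Y$. ∎

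### A.5 Proofs of Theorem 4.6 and Corollary 4.7

With $W$ as above, $R^{a+b}|X^aY^b|/(a!\,b!)\le2^{-a-b}e^{2W}$. So the corresponding entry of the sample matrix of one batch has standard deviation at most $2^{-a-b}e^{H/2}/\sqrt n$. Let $\varepsilon$ be the sum of the absolute errors of all entries. Then
$$\mathbb E\varepsilon\le4e^{H/2}/\sqrt n\le4e^{H/2}4^{-4H}\Delta\le\Delta/16 .$$

Each score changes by at most $\varepsilon$. By Markov's inequality, $\varepsilon<\Delta/4$ with probability at least $3/4$. In that case both scores lie on the correct side of $\Delta/2$, by Theorem 4.4. By Hoeffding's inequality, this happens in more than half of the batches with probability at least $1-e^{-J/8}\ge1-\eta$. This proves Theorem 4.6.

For Corollary 4.7, fix a pair $(X,Y)$ and discard the sources with zero loading. If $X$ is an ancestor of $Y$, Lemma A.1 applies. If not, the noise of $X$ has loading $(1,0)$. The proof of Theorem 4.4 uses nothing else about the structure, and a union bound over the pairs finishes the proof. ∎

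## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $\lambda=1/240$, and let $E$ have the compound Poisson characteristic function $\exp(\nu(\cos\lambda t-1))$. The rate $\nu\in(0,1]$ is chosen below. Note that $\mathcal C_4(E)=\nu\lambda^4>0$. We construct confounders that absorb the vector $(0,E)$.

**Step 1: an expansion along tilted directions.** For $n\in\{2,4,8,\dots\}$ and $0\le j\le n$, put $b_{nj}=1+j/n$. For even $k$ with $n/2<k\le n$, taking a $k$-th finite difference gives
$$t^k=\frac{n^k}{k!}\sum_{j=0}^k(-1)^{k-j}\binom kj(s+b_{nj}t)^k .$$
Insert this into the Taylor series of $\cos\lambda t-1$. The coefficient of $(s+b_{nj}t)^k$ has modulus at most
$$\frac{(2\lambda n)^k}{(k!)^2}\le\Big(\frac{8e^2\lambda}{n}\Big)^k\le(4n)^{-k}.$$
Separating positive and negative coefficients gives the absolutely convergent expansion
$$\cos\lambda t-1=\sum_{n,j}\big(q^+_{nj}-q^-_{nj}\big)(s+b_{nj}t). \tag{6}$$
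Here each $q^\pm_{nj}(u)$ has the form $\sum_kc_ku^k$, with $k$ even, $n/2<k\le n$ and $0\le c_k\le(4n)^{-k}$.

**Step 2: realization by probability distributions.** Put
$$\chi_n(u)=e^{-n^{-3/2}u^2/2}\Big(1-n^{-2}+\frac{n^{-2}}{1+u^2}\Big).$$
This is the characteristic function of a Gaussian convolved with a mixture of a point mass and a Laplace law. Its density is $O(e^{-|x|})$ and at least $n^{-2}e^{-|x|}/(2e)$.

We claim that, for small $\nu$, the function $\chi_ne^{-\nu q}$ is a characteristic function for every $n$ and every $q=q^\pm_{nj}$. Let $|\operatorname{Im}\zeta|\le2$.

- If $|\zeta|\le2n$, then $|q(\zeta)|\le2^{-n/2}$, so $|e^{-\nu q(\zeta)}-1|\le2\cdot2^{-n/2}$.
- If $|\zeta|>2n$, then $|\operatorname{Re}\zeta|\ge n$, and the angle between $\zeta$ and the real axis is at most $\arcsin(1/n)\le\pi/(2n)$. So $\operatorname{Re}\zeta^k\ge0$ for even $k\le n$, and $|e^{-\nu q(\zeta)}-1|\le2$.

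Hence $r(\zeta)=e^{-n^{-3/2}\zeta^2/2}(e^{-\nu q(\zeta)}-1)$ satisfies
$$\varepsilon_{n,q}:=\max_\pm\int_{\mathbb R}|r(u\pm2i)|\,du\le Cn^{3/4}\big(2^{-n/2}+e^{-\sqrt n/2}\big),$$
with an absolute constant $C$. For fixed $n$ and $q$, dominated convergence gives $\varepsilon_{n,q}\to0$ as $\nu\to0$. We can therefore fix $\nu$ so that $\varepsilon_{n,q}\le n^{-2}/(4e)$ for all $n$ and $q$.

Shifting the contour to $\operatorname{Im}\zeta=\pm2$ bounds the inverse Fourier transform of $r$ by $\varepsilon_{n,q}e^{-2|x|}$. After convolution with the mixture of the point mass and the Laplace law, the bound becomes $\varepsilon_{n,q}e^{-|x|}$. This convolution is the inverse transform of $\chi_n(e^{-\nu q}-1)$.

So the inverse transform of $\chi_ne^{-\nu q}$ is real, even, $O(e^{-|x|})$, and at least $n^{-2}e^{-|x|}/(4e)$. Its integral is $1$. It is thus a non-Gaussian probability density, which proves the claim.

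**Step 3: the three models.** Let $L^\pm_{nj}$ be independent, with characteristic functions $\chi_ne^{-\nu q^\pm_{nj}}$. Evaluating these at imaginary arguments gives $\log\mathbb Ee^{tL^\pm_{nj}}=O(n^{-3/2})$ for $|t|\le\frac12$. By symmetry, the variances are also $O(n^{-3/2})$.

The sum of $(n+1)n^{-3/2}$ over powers of two is finite. So the series
$$U^\pm=\sum_{n,j}(1,b_{nj})L^\pm_{nj}$$
converge in $L^2$ and have a finite exponential moment. By (6), $(0,E)+U^+$ and $U^-$ have the same characteristic function.

Let $\bar U^\pm$ be independent copies of $U^\pm$ with the two coordinates exchanged. Let $E',E''$ be independent copies of $E$. Consider
$$\begin{aligned}
&(1,1)E''+(0,E)+U^++\bar U^- &&(X\to Y),\\
&(1,1)E''+(E',0)+U^-+\bar U^+ &&(Y\to X),\\
&(1,1)E''+(0,E)+(E',0)+U^++\bar U^+ &&(\text{no edge}).
\end{aligned}$$
In the first two models $E''$ is the noise of the cause, and in the third it is a confounder. Every loading off the axes has slope in $[\frac12,2]$, so the margin is $\frac12$. All three vectors have the law of $(1,1)E''+U^-+\bar U^-$.

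**Step 4: truncation.** Keep only the confounders with $n\le n_1$, where $n_1$ is a power of two. Then (6) still holds up to terms of degree greater than $n_1$. So the three models have equal cumulants up to order $n_1$.

In each model, the confounders with $n=2$ form an independent summand with a density on $\mathbb R^2$. The remaining summand converges in probability as $n_1\to\infty$. Since translation is continuous in $L^1$, each truncated law converges in total variation to the common law. ∎

### B.2 Proof of Theorem 5.2

The upper bounds follow from Corollary 4.5 and Theorem 4.6. For the lower bounds, we construct variables that have only one nonzero higher cumulant up to a large order.

**Lemma B.1.** For $d\ge3$ there are $\varepsilon_0>0$ and $n_0$ with the following property. For every integer $n\ge n_0$ and every real $|\varepsilon|\le\varepsilon_0$, there is a random variable $W$ with $\mathbb Ee^{W^2/8}\le11$ whose cumulants of order at most $n/24$ all vanish, except for
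$$\mathcal C_2(W)=1,\qquad \mathcal C_d(W)=d!\,\varepsilon\,n^{1-d/2}.$$

*Proof.* Put
$$h(t)=\frac{t^2}2+\varepsilon t^d,\qquad P(t)=\sum_{j=0}^n\frac{(n\varepsilon t^d)^j}{j!},\qquad F(t)=e^{nt^2/2}P(t).$$
If $\varepsilon_0\le1$ is small enough, then:

- (i) $|P(t)|\le e^{n|t|^2/4}$ on $\mathbb C$;
- (ii) $|h''(t)-1|\le\frac1{10}$ and $F(t)=e^{nh(t)}(1+O(e^{-n}))$ for $|t|\le9$.

For (i), choose $t_0\ge1$ such that $e|t|^d\le e^{|t|^2/4}$ for $|t|\ge t_0$. Use $|P(t)|\le e^n|t|^{dn}$ for $|t|\ge t_0$, and $|P(t)|\le e^{n\varepsilon_0|t|^d}$ for $|t|\le t_0$. For (ii), put $\rho=9^d\varepsilon_0$. The relative error is at most $e^{2n\rho}(e\rho)^{n+1}$, which is at most $e^{-n}$ once $\rho\le e^{-3}$.

*A signed solution.* Define
$$f(x)=\frac n{2\pi}\int_{\mathbb R}F(\sigma+iy)\,e^{-n(\sigma+iy)x}\,dy .$$
This does not depend on $\sigma\in\mathbb R$. It is a real polynomial times a Gaussian density, and $\int e^{ntx}f(x)\,dx=F(t)$. Taking $\sigma=x$ and using (i) gives
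$$|f(x)|\le\sqrt n\,e^{-nx^2/4}\qquad(x\in\mathbb R). \tag{7}$$

*Positivity on $[-1,1]$.* For $|x|\le1$, choose $\sigma\in[-2,2]$ with $h'(\sigma)=x$. By (ii), $h(\sigma)\ge0.45\sigma^2$, and hence $h(\sigma)-\sigma x\ge-x^2$.

For $|y|\le6$, the quantity $h(\sigma+iy)-h(\sigma)-iyx$ equals $-h''(\sigma)y^2/2+O(|y|^3)$ and has real part at most $-0.45y^2$. For $|y|>6$, (i) gives
$$|F(\sigma+iy)|\,e^{-nh(\sigma)}\le e^{n(3\sigma^2-y^2)/4}\le e^{-ny^2/8}.$$
Substituting $y=v/\sqrt n$ and using (ii), we obtain, uniformly in $x$ and $\varepsilon$,
$$f(x)=(1+o(1))\sqrt{\frac n{2\pi h''(\sigma)}}\;e^{n(h(\sigma)-\sigma x)}.$$
So $f(x)\ge e^{-nx^2}$ on $[-1,1]$ for large $n$.

*Removing the tails.* Let $k=\lfloor n/24\rfloor$, which is at least $d$ for large $n$. Let $p_0,\dots,p_k$ be the orthonormal Legendre polynomials on $[-\frac14,\frac14]$. They are bounded by $\sqrt{4k+2}$ on this interval. For $|x|\ge1$ they are bounded by $\sqrt{4k+2}\,(8|x|)^k\le\sqrt{4k+2}\,e^{nx^2/8}$. Put
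$$q=\sum_{j=0}^kp_j\int_{|x|>1}p_j(x)f(x)\,dx .$$
By (7), on $[-\frac14,\frac14]$ we have $|q|=O(n^2e^{-n/8})$. For large $n$ this gives $|q|\le e^{-n/16}\le f$ there.

Thus $g=f\mathbf 1_{[-1,1]}+q\mathbf 1_{[-1/4,1/4]}$ satisfies $0\le g\le2|f|$ and has the same moments as $f$ up to order $k$. In particular, $g$ is a probability density.

Let $W/\sqrt n$ have density $g$. Up to order $k$, the Taylor series of $M_W(t)$ agrees with that of $F(t/\sqrt n)$, and hence with that of $\exp(t^2/2+\varepsilon n^{1-d/2}t^d)$. Finally, (7) gives $\mathbb Ee^{W^2/8}\le2\sqrt{8\pi}\le11$. ∎

**Proof of part 1.** Constants here depend only on $d$. Let $s=\lceil d/2\rceil+1$, so that $s\ge3$ and $s-2\le m$. Choose two lists of $s$ loadings,
$$v_1,v_2,v_3,\ldots=(0,1),(1,1),(1,-1),\ldots\qquad v_1',v_2',v_3',\ldots=(1,0),(\tfrac12,1),(-\tfrac12,1),\ldots$$
The remaining vectors are all distinct and of the form $(1,\beta)$ with $1<\beta<2$. In each list, the first two vectors belong to the observed noises. The first list describes $X\to Y$ and the second describes $Y\to X$, both with margin $\frac12$.

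There are positive weights with
$$\sum_jw_jv_jv_j^{\mathsf T}=\sum_jw_j'v_j'v_j'^{\mathsf T}=\Sigma:=\operatorname{diag}(1,2).$$
For $s=3$, take $w=(1,\frac12,\frac12)$ and $w'=(\frac12,1,1)$. For $s>3$, give the extra vectors small weights and adjust the first three weights. This is possible because the first three matrices in each list span the symmetric $2\times2$ matrices.

Put $u_j=\sqrt{w_j}\,v_j$ and $u_j'=\sqrt{w_j'}\,v_j'$. These $2s\ge d+2$ vectors are pairwise non-proportional. So any $d+1$ of their $d$-th tensor powers form a basis of the symmetric tensors, and each power occurs in some linear relation. A generic relation, rescaled, gives
$$\sum_j\varepsilon_ju_j^{\otimes d}=\sum_j\varepsilon_j'u_j'^{\otimes d},\qquad0<|\varepsilon_j|,|\varepsilon_j'|\le\varepsilon_0 .$$
Take independent $W_j,W_j'$ from Lemma B.1 with these parameters. Then $U=\sum_ju_jW_j$ and $U'=\sum_ju_j'W_j'$ have equal cumulants up to order $k=\lfloor n/24\rfloor$.

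As sources, use $S_j=\sigma\sqrt{w_j}(\lambda W_j+G_j)$ with independent standard Gaussians $G_j$, and define $S_j'$ likewise. The observed vectors are distributed as $\sigma(\lambda U+G)$ and $\sigma(\lambda U'+G)$, where $G\sim N(0,\Sigma)$ is independent of $U$ and $U'$.

Choose $\lambda>0$ so that $V=\lambda\Sigma^{-1/2}U$ and $V'=\lambda\Sigma^{-1/2}U'$ satisfy $\mathbb Ee^{2|V|^2},\mathbb Ee^{2|V'|^2}\le2$. Then choose $\sigma>0$ so that the sub-Gaussian bounds of the class hold. By Lemma B.1, neither choice depends on $n$.

Every source has $|\mathcal C_d|\ge c_1n^{1-d/2}$. So both models belong to $\mathcal P_m(d,\tau,\delta)$ for $n=\lfloor(c_1/\tau)^{2/(d-2)}\rfloor$, and $n\ge n_0$ if $\tau_0$ is small. Hence $K^*>k\ge cT$.

For the sample size we use the standard moment-matching bound (compare [14]). Let $\phi$ be the standard Gaussian density on $\mathbb R^2$, and let $p=\mathbb E\phi(\cdot-V)$ and $p'=\mathbb E\phi(\cdot-V')$. From $\int\phi(x-v)\phi(x-\tilde v)/\phi(x)\,dx=e^{\langle v,\tilde v\rangle}$ we get
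$$\int\frac{(p-p')^2}\phi=\sum_{l>k}\frac{\|\mathbb EV^{\otimes l}-\mathbb EV'^{\otimes l}\|^2}{l!}\le2\sum_{l>k}\frac{\mathbb E|V|^{2l}+\mathbb E|V'|^{2l}}{l!}\le8\cdot2^{-k}.$$
By Cauchy–Schwarz, the two observed laws have total variation distance $\mathrm{TV}\le2^{(1-k)/2}$. A rule with error at most $1/3$ on $N$ samples requires $N\cdot\mathrm{TV}\ge1/3$. Hence $\log N^*\ge cT$. ∎

**Proof of part 2.** Fix an integer $r\ge1$. Divide $P(x)=x^r\prod_{i=1}^r(x-i)$ by $q(x)=\prod_{i=1}^r(x-\eta i)$, and let $Q$ be the quotient. As $\eta\to0$, $Q$ tends to $\prod_i(x-i)$. So for a small $\eta>0$, the polynomial $qQ$ has $2r$ positive roots $y_1,\dots,y_{2r}$.

Let $x_1,\dots,x_{2r}$ be the roots of $P$, with $x_1=\dots=x_r=0$. Since $\deg(P-qQ)<r$, the first $r$ elementary symmetric functions of $(x_j)$ and $(y_j)$ agree. Hence so do all symmetric polynomials of degree at most $r$.

Let $\xi_0,\xi_j,\xi_j'$ be independent copies of a bounded centered variable $\xi$ with $\mathcal C_d(\xi)\ne0$. A centered Bernoulli variable with small success probability will do. With independent standard Gaussians $G_1,G_2$, put
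$$Z_\varepsilon=\sigma\Big[r^{-1/2}\sum_{j=1}^{2r}\big(\xi_j(\varepsilon x_j,1)+\xi_j'(1,\varepsilon y_j)\big)+\xi_0(1,1)+G_1(1,1)+G_2(1,-1)\Big].$$
Define $Z_\varepsilon'$ by exchanging $(x_j)$ and $(y_j)$. Take $\varepsilon=\delta/\min_jy_j$, with $\delta$ so small that all $\varepsilon x_j$ and $\varepsilon y_j$ are at most $1$.

Then $Z_\varepsilon$ is a model with $X\to Y$, margin $\delta$, $3r+2$ confounders, and noises
$$E_x=\sigma\xi_0,\qquad E_y=\sigma r^{-1/2}\sum_{j\le r}\xi_j .$$
Symmetrically, $Z_\varepsilon'$ is a model with $Y\to X$. The sub-Gaussian bounds hold for some $\sigma$ depending only on $\xi$. The observed noises have $|\mathcal C_d|\ge c_2r^{1-d/2}$, with $c_2$ depending only on $d$. So both models belong to the class for $r=\lfloor(c_2/\tau)^{2/(d-2)}\rfloor$ and $m\ge3r+2$.

The two densities are averages of bounded translates of a fixed Gaussian density, so they are smooth functions of $\varepsilon$ with values in $L^1$. In the characteristic function of $Z_\varepsilon$, the coefficient of $\varepsilon^l$ is a polynomial of degree at most $l$ that is symmetric in $(x_j)$ and symmetric in $(y_j)$. For $l\le r$ it is unchanged when the two lists are exchanged.

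The densities therefore have equal derivatives up to order $r$ at $\varepsilon=0$. By Taylor's theorem, $\mathrm{TV}=O(\delta^{r+1})$ as $\delta\to0$. Since $N^*\ge1/(3\,\mathrm{TV})$, the lower limit is at least $r+1\ge cT$. ∎
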